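# The Learning Time of Event Detection over Multi-Task Networks with Unknown Clusters

Claude

*Autonomous unpublished manuscript*

**Abstract.** A network of $S$ agents is split into at most $K\ge2$ fixed but unknown clusters. After each window of $n\ge2$ samples, it must decide whether its data follow a known distribution on a finite alphabet or an event is in progress. During an event, every cluster follows an unknown distribution at distance at least $\varepsilon$ from the normal one. These distributions may change arbitrarily between windows. Marano and Sayed analyzed their diffusion detector for this setting by assuming error-free clustering. We determine how long the best detector needs to succeed without that assumption.

Let $\rho=nS\varepsilon^2$. For $C\sqrt K\le\rho\le c\sqrt S$, the number of windows needed to keep the false-alarm probability and the time-averaged miss rate below a fixed level is of order
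$$\frac S\rho\Big(1+\frac K\rho\Big)\log\Big(1+\frac{K^2}{\rho}\Big).$$
All constants depend only on that level and on the normal distribution. The lower bound holds even for centralized detectors that are told the past states of nature, while the upper bound needs no feedback. When $\rho\ge K^2$, or when $K$ is bounded, this order is attained by a polynomial-time detector that uses only network-wide sums.

**Index Terms:** Multi-task networks, event detection, balancing effect, unsupervised learning, minimax lower bounds.

## I. Introduction

A network detects weak events by pooling the data of its agents. In a multi-task network this can fail, because different clusters may depart from the normal state in opposite directions and their departures cancel. Marano and Sayed [1] call this the *balancing effect*. Their algorithm for partially informed agents (PIA) lets an agent cooperate only with neighbors whose empirical distributions resemble its own, and their analysis takes this selection to be exact. However, the events for which pooling matters most are too weak for one agent to see, and therefore too weak to tell it who its partners are.

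One feature of the model in [1] offers a way out: the clusters persist, although their distributions may differ from one event to the next. The network might therefore learn from a succession of events, even if it misses the early ones and is never told when they occurred. This paper shows that it can, and determines how long the learning takes.

### A. Related Work

Neighbor selection in adaptive networks is analyzed in [2], [3] for fixed, distinct cluster models and small step-sizes. Detection from a single snapshot is well understood [4], [5], and its methods give the two endpoints in Proposition 1.

The closest results concern Gaussian mixtures, with agents as points and windows as coordinates. Banks et al. [6] test a whole data matrix against noise, for fixed $K$ and proportional dimensions. In our parameters, their bounds and the spectral threshold place the required number of windows between orders
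$$\frac{SK\log K}{\rho^2}\quad\text{and}\quad\min\Big\{\frac S\rho\Big(1+\frac K\rho\Big)\log K,\ \frac{SK^2}{\rho^2}\Big\}.$$
These agree for $\rho\le K$ and otherwise differ by up to a factor $K/\log K$. Even, Giraud and Verzelen [7] show that the first term in the minimum is the cost of recovering many balanced clusters. The non-rigorous analysis in [8] predicts when spectral methods stop being optimal, consistently with our boundary $\rho\approx K^2$.

These works produce one decision or one partition from a complete block. Here every window needs its own causal decision, and normal windows are arbitrarily interleaved with events. Our bounds match for all $K$, including $\rho\gg K$.

Several tools are borrowed. The search over partitions, and the second-moment method conditioned on the norm of the centers, appear in [6]. Counting exceedances is the idea behind higher criticism [9]. Lemma 1 combines the martingale of conditional rejection probabilities, which goes back to Ville [10], with a potential argument like those of mistake-bound learning [11]. Algorithm SP uses the moving barrier of Batson, Spielman and Srivastava [12].

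### B. Contribution and Organization

Section II formulates the problem and identifies the range of event strengths in which learning matters. Section III designs two detectors, both of which learn only from the windows where they raised no alarm. Section IV gives matching bounds on the learning time and discusses what they imply for [1]. Section V concludes, and the longer proofs are in the appendices.

### C. Notation

The symbol $\|\cdot\|$ denotes the Euclidean or operator norm, $\|\cdot\|_F$ the Frobenius norm, and $\langle\cdot,\cdot\rangle$ the entrywise inner product. Logarithms are natural, and PMF stands for probability mass function. Positive constants $c,C$, with or without subscripts, depend only on the normal PMF $p_0$ (including its alphabet size) and on the level $\eta$ defined below. Unsubscripted constants may change between occurrences, and $f\asymp g$ means $cg\le f\le Cg$.

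## II. Detection of Recurring Events

### A. Problem Formulation

Let $p_0$ be a known, strictly positive PMF on $M\ge2$ letters, and let $2\le K\le S$. Agent $k$ belongs to cluster $\pi(k)\in\{1,\dots,K\}$. The map $\pi$ is fixed and unknown, and cluster sizes are arbitrary.

Time is divided into windows of $n\ge2$ samples per agent. The length $n$ plays the role of the adaptation time $1/\mu$ in [1]. Each window $t=1,\dots,T$ is of one of two kinds:

- **Normal ($\mathcal H_0$):** all samples have PMF $p_0$.
- **Event ($\mathcal H_1$):** the samples of cluster $j$ have an unknown PMF $p_{j,t}$, with $\|p_{j,t}-p_0\|\ge\varepsilon$ for every $j$.

All samples are independent. A *scenario* is a choice of $\pi$, of the kind of each window, and of the PMFs $p_{j,t}$.

A *detector* decides at the end of each window whether to raise an alarm. It may be randomized and may use the parameters $p_0,n,S,K,\varepsilon,T$ and all data collected so far by all agents. This includes every distributed algorithm on every graph.

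Fix $\eta\in(0,1/2)$. A detector has *level* $\eta$ if its alarm probability is at most $\eta$ in each normal window of each scenario. It is *reliable* if, in addition, the expected number of missed events is at most $\eta T$ in each scenario. Thus, if events fill a fraction $f$ of the windows, on average at most a fraction $\eta/f$ of them are missed.

The *learning time* $T^\star$ is the smallest horizon $T$ that admits a reliable detector. We measure the strength of an event by
$$\rho=nS\varepsilon^2 .$$

### B. Challenges of the Multi-Task Scenario

The following facts, obtained by classical arguments, delimit the problem.

**Proposition 1.**

1. If $\rho\ge C\sqrt S$, then $T^\star=1$.
2. If $\pi$ is known and $\rho\ge C\sqrt K$, one window suffices.
3. If $\rho\le c\sqrt K$, no detector is reliable at any horizon, even if it is given $\pi$.

*Proof:* See Appendix A. ∎

Between $\sqrt K$ and $\sqrt S$, therefore, events are detectable once the clusters are known. The difficulty is that normal windows carry no information about the clusters, and the network does not know which windows are events.

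## III. Algorithm Design

### A. From a Block Test to a Causal Detector

Set $N=\lceil\eta T/2\rceil$ and $A=(2/\eta)\log(4/\eta)$. A function $\varphi$ from $N$ windows of data to $\{0,1\}$ is a *strong block test* if:

- $\mathbb P(\varphi=1)\le e^{-AN}$ when all $N$ windows are normal;
- $\mathbb P(\varphi=0)\le e^{-AN}$ in every scenario made of $N$ events.

Given a list $\mathcal L$ of at most $T$ windows, extend it to length $T$ with fresh normal windows. Let $\Phi(\mathcal L)$ be the probability that some subsequence of $N$ windows of the extended list has $\varphi=1$.

> **Algorithm BT: Detection from a Block Test**
>
> Start with an empty list $\mathcal L$. For each new window $X$:
> - if $\Phi(\mathcal L,X)>\Phi(\mathcal L)/\eta$, raise an alarm and discard $X$;
> - otherwise, append $X$ to $\mathcal L$.

Missed events accumulate in the list, but the rule never lets the list acquire enough evidence to trigger $\varphi$. This limits their number.

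**Lemma 1.** If $\varphi$ is a strong block test, Algorithm BT is reliable.

*Proof:* For a normal window $X$ we have $\mathbb E[\Phi(\mathcal L,X)\mid\mathcal L]=\Phi(\mathcal L)$. Markov's inequality gives level $\eta$.

Since $e^{-AN}\le(\eta/4)^T$, a union bound gives $\Phi(\emptyset)\le(\eta/2)^T$. Each appended window multiplies $\Phi$ by at most $1/\eta$, so the final list has $\Phi<1$. It therefore contains no subsequence with $\varphi=1$.

By another union bound, every set of $N$ event windows has $\varphi=1$, except with probability $(\eta/2)^T\le\eta/2$. Outside this exception, fewer than $N$ events are missed. The expected number of misses is at most $N-1+\eta T/2\le\eta T$. ∎

### B. A Polynomial-Time Detector

Algorithm BT is centralized and computationally expensive. The second detector uses only inner products.

Let $n'=\lfloor n/2\rfloor$. Let $\hat p_{k,t}$ be the empirical PMF of the first $n'$ samples of agent $k$ in window $t$, and set
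$$y_{k,t}=\sqrt{n'}\,(\hat p_{k,t}-p_0).$$
The next $n'$ samples give an independent copy $y'_{k,t}$, which is used in the proofs. Let $y_t\in\mathbb R^{SM}$ stack the vectors $y_{k,t}$, and put
$$\alpha=\frac\eta3,\qquad \lambda=\frac{8T+2\sqrt{ST}}{\alpha},\qquad \lambda_r=\lambda\Big(1+\frac rT\Big).$$

> **Algorithm SP: Spectral Detection**
>
> Keep a matrix $Y$, initially without columns. At window $t$, let $r$ be its number of columns, $G=Y^{\mathsf T}Y$, and $W$ the matrix $G$ with its diagonal set to zero. Compute
> $$R=(\lambda_{r+1}I-W)^{-1},\qquad b=Y^{\mathsf T}y_t .$$
> Raise an alarm if at least one of the following holds:
> $$\|y_t\|^2>\frac S\alpha,\qquad b^{\mathsf T}Rb>\frac{\operatorname{tr}(RG)}\alpha,\qquad b^{\mathsf T}R^2b>\frac{\operatorname{tr}(R^2G)}\alpha .$$
> Otherwise, append $y_t$ to $Y$.

Empty sums are zero, and Appendix C shows that $R$ is always positive definite. The algorithm needs neither $K$ nor $\varepsilon$, and it never forms a partition. It sees the data only through the sums $\sum_k\langle y_{k,t},y_{k,t'}\rangle$, whose terms are computed locally. We assume these sums are available exactly, for example by aggregation over a spanning tree.

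## IV. Characterization of the Learning Time

Define
$$\tau=\frac S\rho\Big(1+\frac K\rho\Big)\log\Big(1+\frac{K^2}\rho\Big).$$
Since $\log(1+x)\ge(\log2)\min\{1,x\}$,
$$\tau\ge(\log2)\,\frac S{\rho^2}\,\min\{\rho,K^2\}.\tag{1}$$

**Theorem 1 (Lower bound).** Suppose $\rho\ge\sqrt K$ and $T\le c\tau$. For every detector of level $\eta$, there is a scenario in which the expected number of missed events is at least
$$\big(1-\eta-C\rho/\sqrt S\big)\,T .$$
This remains true if the kind of each window is revealed after the decision on it.

*Proof:* See Appendix B. ∎

For $\rho\ll\sqrt S$, this is essentially the performance of raising alarms at random.

**Theorem 2 (Polynomial time).** Algorithm SP has level $\eta$. In every scenario, its expected number of missed events is at most
$$CK\Big(1+\frac{\sqrt{ST}+T}{\rho}\Big).$$

*Proof:* See Appendix C. ∎

**Theorem 3 (Upper bound).** If $C\sqrt K\le\rho\le\sqrt S$, a reliable detector exists at every horizon $T\ge C\tau$.

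*Proof:* See Appendix D. ∎

**Corollary 1.** If $C\sqrt K\le\rho\le c\sqrt S$, then $T^\star\asymp\tau$.

*Proof:* Choose $c$ so that the term $C\rho/\sqrt S$ in Theorem 1 is below $1-2\eta$. For the upper bound, apply Theorem 3, noting that $\tau\ge\log2$ by (1). ∎

Within this range there are three regimes.

| Event strength | Order of $T^\star$ |
|---|---|
| $\rho\le K$ | $SK\log K/\rho^2$ |
| $K\le\rho\le K^2$ | $(S/\rho)\log(1+K^2/\rho)$ |
| $\rho\ge K^2$ | $SK^2/\rho^2$ |

By Theorem 2, Algorithm SP is reliable for $CK\le\rho\le\sqrt S$ and $T\ge CSK^2/\rho^2$. It is thus order-optimal in the last regime, and whenever $K$ is bounded.

The obstruction also applies at steady state. Say that a detector has *memory* $D$ if each decision uses only the data of the last $D$ windows, including the current one.

**Corollary 2.** Suppose $\rho\ge\sqrt K$. At every horizon $T$, a detector of level $\eta$ and memory $D$ misses, in some scenario, an expected number of events at least
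$$\big(1-\eta-C\rho/\sqrt S-CD/\tau\big)\,T .$$
Conversely, under the assumptions of Theorem 3, memory of order $\tau$ suffices.

*Proof:* The first claim is proved at the end of Appendix B. For the second, split the horizon into blocks of length between $\lceil C\tau\rceil$ and $2\lceil C\tau\rceil$, and restart the detector on each block. ∎

**The perfect-clustering benchmark.** Theorem 1 of [1] gives an agent's status a covariance proportional to $\mu\beta_k$. For $K$ equal clusters with uniform weights inside each, $\beta_k=K/(2S)$. With $n\approx1/\mu$, this corresponds to detecting events of strength $\rho\asymp K$.

When $K\ll\sqrt S$, our Theorem 1 shows that no threshold, combination matrix or clustering rule guarantees this sensitivity before order $(S/K)\log K$ windows. By Corollary 2, a detector with much shorter memory never guarantees it. This does not contradict the limit theorem in [1], which fixes $S$ and the PMFs as $\mu\to0$.

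**Two clusters.** Here $\tau\asymp S/\rho^2$. Together with Proposition 1, this shows that the smallest deviation detectable at horizon $T$ satisfies
$$\varepsilon^2\asymp\frac1{n\,\min\{\sqrt{ST},\,S\}} .$$
The gain from cooperation starts at $\sqrt S$ and reaches its full value $S$ after order $S$ windows.

**Detection can precede clustering.** Suppose $\rho\gg K^2$, $T\asymp\tau$, and all deviations have size $\varepsilon$. The Kullback–Leibler divergence between the laws of an agent's entire record under two cluster assignments is then $O(Tn\varepsilon^2)=O(K^2/\rho)$. The network detects events reliably while each individual membership is still almost unidentifiable.

## V. Conclusion

For event strengths between $C\sqrt K$ and $c\sqrt S$, not knowing the clusters costs a learning time, and a memory, of order $\tau$. No algorithm avoids this cost, and no feedback is needed to achieve it.

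The constants are not optimized, and the alphabet is fixed. For growing $K$ and $\rho\ll K^2$, our optimal detector is not polynomial-time. It remains open whether an efficient one exists there, and whether the exact sums in Algorithm SP can be replaced by one diffusion step per sample.

## Appendix A: Preliminaries and Proof of Proposition 1

We use the inequalities of Hoeffding, Bernstein and Pinsker, and the following facts [13, Ch. 4].

- The unit sphere of $\mathbb R^d$ has a $\delta$-net with at most $(1+2/\delta)^d$ points.
- Over a $1/4$-net, $\|F\|\le2\max_v\|Fv\|$. For symmetric $F$, also $\|F\|\le2\max_v|v^{\mathsf T}Fv|$.
- There is an absolute constant $B\ge1$ such that a uniform $J\times T$ sign matrix $Z$, with $J\le T$, satisfies $\|Z\|^2\le BT$ with probability at least $1/2$.

**Concentration.** Call a random vector $\xi$ *sub-Gaussian* if $\mathbb Ee^{\langle v,\xi\rangle}\le e^{\|v\|^2/2}$ for all $v$. Stacking independent sub-Gaussian vectors preserves this property. By Hoeffding's lemma, it holds for uniform signs and for $y_{k,t}-\theta_{k,t}$, where $\theta_{k,t}=\mathbb Ey_{k,t}$. In a normal window $\theta_{k,t}=0$. In an event, since $n'\ge n/3$,
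$$\|\theta_{k,t}\|^2\ge\rho/(3S).\tag{2}$$

Let $\xi$ be sub-Gaussian and $g$ an independent standard Gaussian vector. For $u\ge0$ with $u\|F\|^2\le1/4$,
$$\mathbb Ee^{u\|F\xi\|^2}=\mathbb Ee^{\sqrt{2u}\langle g,F\xi\rangle}\le\det(I-2uFF^{\mathsf T})^{-1/2}\le e^{2u\|F\|_F^2}.\tag{3}$$
If $\xi,\xi'$ are independent and sub-Gaussian, and $\Pi$ is an orthogonal projection of rank at most $d$, it follows that
$$\mathbb Ee^{u\langle\Pi\xi,\xi'\rangle}\le\mathbb Ee^{u^2\|\Pi\xi\|^2/2}\le e^{u^2d},\qquad|u|\le1/2.\tag{4}$$

Let $\Pi\theta=\theta$ and $x>0$. By Chernoff's bound, each of the inequalities
$$|\langle\Pi\xi,\xi'\rangle|\le2\sqrt{dx}+2x,\qquad|\langle\theta,\xi+\xi'\rangle|\le2\|\theta\|\sqrt x$$
fails with probability at most $2e^{-x}$. Hence $U=\langle\Pi(\theta+\xi),\theta+\xi'\rangle$ satisfies, with probability at least $1-4e^{-x}$,
$$\big|U-\|\theta\|^2\big|\le\tfrac12\|\theta\|^2+h,\qquad h=2\sqrt{dx}+4x.\tag{5}$$
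The test $U>h$ therefore separates $\theta=0$ from $\|\theta\|^2>4h$.

Apply this to $y_t,y'_t$ with $x=\log(4/\eta)$. Taking $\Pi=I$ and $d=SM$ proves part 1. Projecting onto the arrays that are constant on clusters, with $d=KM$, proves part 2.

**A general lower bound.** Let
$$w=(1,-1,0,\dots,0)/\sqrt2,\qquad \kappa=\sum_a\frac{w(a)^2}{p_0(a)},\qquad s=\kappa n\varepsilon^2=\frac{\kappa\rho}S .$$
The PMFs $p_0\pm\varepsilon w$ are strictly positive when $\rho/\sqrt S$ is small enough.

Draw a random $S\times T$ sign matrix $\Sigma$ with at most $K$ distinct rows. Make every window an event, and give agent $k$ the PMF $p_0+\varepsilon\Sigma_{kt}w$ in window $t$. Let $P_t$ be the resulting mixture law of the first $t$ windows, and $P_\circ$ the law of one normal window. With $\Sigma'$ an independent copy of $\Sigma$, Jensen's inequality gives
$$\mathrm{KL}(P_T\|P_\circ^{\otimes T})\le\log\mathbb E\prod_{k,t}(1+\kappa\varepsilon^2\Sigma_{kt}\Sigma'_{kt})^n\le\log\mathbb Ee^{s\langle\Sigma,\Sigma'\rangle}=:\Lambda .$$

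The law $P_{t-1}\otimes P_\circ$ is a mixture of scenarios in which window $t$ is normal. A detector of level $\eta$ therefore alarms at $t$, under $P_t$, with probability at most $\eta+d_t$. Here $d_t$ is the total variation distance between these two laws. Revealing the past kinds changes nothing, since all past windows are events under both. The chain rule, Pinsker's inequality and Cauchy–Schwarz give
$$\frac1T\sum_{t=1}^Td_t\le\sqrt{\frac{\Lambda}{2T}} .\tag{6}$$
Some scenario thus has at least $(1-\eta-\sqrt{\Lambda/(2T)})\,T$ expected misses.

For part 3, fix clusters of sizes $m_j\le2S/K$, and use an independent uniform sign for each cluster and window. Then $\Lambda=T\sum_j\log\cosh(sm_j)\le T\kappa^2\rho^2/K$, and (6) concludes the proof. ∎

## Appendix B: Proof of Theorem 1

The theorem is trivial unless $\rho\le\sqrt S/C_1$, where $C_1\ge1$ may be chosen as large as needed. We choose a small constant $a\le1$, then a small constant $c_1$, and finally $C_1$.

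Restarting a detector on consecutive blocks preserves its level and does not increase its worst-case miss rate. So, to treat all $T\le c_1\tau$, we may assume $c_1\tau/2\le T\le c_1\tau$. We will construct $\Sigma$ such that
$$\Lambda\le2+CSs^2T.\tag{7}$$
By (1), $Ss^2T=\kappa^2T\rho^2/S$ is bounded below by a positive constant. Hence (7) gives $\Lambda\le CT\rho^2/S$, and (6) proves the theorem.

Let $J=\lfloor K/2\rfloor\ge K/3$. Give agent $k$ a group $g_k\in\{1,\dots,J\}$ and an independent uniform sign $e_k$. For an independent $J\times T$ sign matrix $Z$, set
$$\Sigma_{kt}=e_kZ_{g_k,t}.$$
There are at most $2J\le K$ distinct rows. Each cluster is paired with an opposite one, which creates the balancing effect. Primes below refer to the independent copy.

### Case 1: $\rho<aK$

Since $\rho\ge\sqrt K$, we have $K>a^{-2}$, so $K$ is as large as we wish. Let $Z$ be uniform. Let $g$ be a uniform permutation of a fixed assignment whose group sizes are at most $m=\lceil S/J\rceil\le6S/K$.

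Let $V_{ij}$ count the agents with $(g_k,g'_k)=(i,j)$, and let $Q_{ij}$ be the sum of $e_ke'_k$ over those agents. Then $\langle\Sigma,\Sigma'\rangle=\sum_tZ_t^{\mathsf T}QZ'_t$, where $Z_t$ is column $t$ of $Z$. The absolute row and column sums of $Q$ are at most $m$, so $\|Q\|\le m$. For small $a$ we have $sm\le6\kappa a\le1/2$. Averaging over $Z$, and then over $Z'$ by (3), gives
$$e^\Lambda\le\mathbb Ee^{u\|Q\|_F^2},\qquad u=Ts^2.$$
In this case $\tau\le6SK\log K/\rho^2$. Therefore $um\le36c_1\kappa^2\log K\le\frac18\log K$ for small $c_1$.

Given the groups, the $Q_{ij}$ are independent sums of $V_{ij}$ uniform signs. Put $v_0=\max\{1,1/(4u)\}$. If $V_{ij}\le v_0$, the conditional mean of $e^{uQ_{ij}^2}$ is at most $e^{2uV_{ij}}$. This is immediate for $V_{ij}\le1$ and follows from (3) otherwise. If $V_{ij}>v_0$, we use $e^{uQ_{ij}^2}\le e^{umV_{ij}}\le K^{V_{ij}/8}$. Thus
$$e^\Lambda\le e^{2uS}\ \mathbb E\prod_{(i,j):V_{ij}>v_0}K^{V_{ij}/8}.\tag{8}$$

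Fix a set $\mathcal I$ of cells and integers $v_{ij}>v_0$ on it, with total $r\le S$. Given $g$, there are at most $\prod_{\mathcal I}\binom m{v_{ij}}$ ways to select the agents occupying these cells. The probability that $g'$ sends all of them to their prescribed groups is at most
$$\frac{m^r}{S(S-1)\cdots(S-r+1)}\le\Big(\frac{em}S\Big)^r.$$
Using $\binom mv\le(em/v)^v$ and $1/v_{ij}\le4u$, we obtain
$$\mathbb P(V_{ij}=v_{ij}\text{ on }\mathcal I)\le\prod_{\mathcal I}\Big(\frac{e^2m^2}{Sv_{ij}}\Big)^{v_{ij}}\le\prod_{\mathcal I}\Big(\frac{3e^2\log K}{K}\Big)^{v_{ij}}.$$

For large $K$, $3e^2K^{-7/8}\log K\le K^{-3/4}\le1/2$. Summing over $\mathcal I$ and the $v_{ij}$ shows that the logarithm of the expectation in (8) is at most
$$K^2\sum_{v>v_0}K^{-3v/4}.$$
If $v_0\ge2$, this is at most $2$. Otherwise $u>1/8$, and it is at most $2\sqrt K\le16uS$. Hence $\Lambda\le2+18uS$, which is (7).

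### Case 2: $\rho\ge aK$

By (1), $T\ge\frac12c_1C_1^2aK\log2\ge J$ for large $C_1$. Let the $g_k$ be independent and uniform. Let $Z$ be uniform conditioned on $\|Z\|^2\le BT$.

Put $\Gamma=ZZ'^{\mathsf T}$. Averaging first over the groups and signs gives
$$e^\Lambda=\mathbb E\Big(\frac1{J^2}\sum_{i,j}\cosh(s\Gamma_{ij})\Big)^S\le\mathbb E\exp\Big(\frac S{J^2}\sum_{i,j}\big(\cosh(s\Gamma_{ij})-1\big)\Big).$$
Fix $Z$, and remove the conditioning on $Z'$ at the cost of a factor $2$. The $J$ columns of $\Gamma$ are then independent copies of $z=Z\zeta$, where $\zeta$ is a uniform sign vector.

Let $\Delta=sT$. The function $(\cosh x-1)/x^2$ increases with $|x|$ and is at most $1$ for $|x|\le1$. So for $|x|\le T$,
$$\frac S{J^2}(\cosh(sx)-1)\le u_1x^2+u_2x^2\,\mathbf 1\{|x|>1/s\},$$
where
$$u_1=\frac{Ss^2}{J^2},\qquad u_2=\frac{S(\cosh\Delta-1)}{J^2T^2}\ge\frac{u_1}2 .$$

We have $\Delta\le\gamma\log(1+K^2/\rho)$, where $\gamma=\kappa c_1(1+1/a)\le1$ for small $c_1$. Consequently,
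$$\frac{\cosh\Delta-1}\Delta\le e^\Delta-1\le\frac{\gamma K^2}\rho,\qquad\text{and so}\qquad u_2T\le9\kappa\gamma .$$
Set $u_0=1/(4BT)$, and take $c_1$ small enough that $u_2\le u_0/4$. Then $2u_1\le u_0$, and (3) gives
$$\mathbb Ee^{2u_1\|z\|^2}\le e^{4u_1JT}.\tag{9}$$

For the large entries, let $\mathcal I^*=\{i:|z_i|>1/s\}$. Then
$$2u_2\|z_{\mathcal I^*}\|^2\le u_0\|z_{\mathcal I^*}\|^2-\frac{u_0|\mathcal I^*|}{2s^2}.$$
For each fixed set $\mathcal I$, (3) gives $\mathbb Ee^{u_0\|z_{\mathcal I}\|^2}\le e^{2u_0|\mathcal I|T}\le2^{|\mathcal I|}$. Summing over $\mathcal I$ and using $e^{-1/x}\le x$,
$$\mathbb Ee^{2u_2\|z_{\mathcal I^*}\|^2}\le\big(1+2e^{-1/(8BTs^2)}\big)^J\le e^{16BJTs^2}.\tag{10}$$

Combine (9) and (10) by Cauchy–Schwarz, and multiply over the $J$ columns:
$$\Lambda\le\log2+2Ss^2T+8BJ^2s^2T .$$
Since $J^2\le\rho^2/a^2\le S/a^2$, this is (7). ∎

### The lower bound in Corollary 2

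We may assume $\rho\le\sqrt S/C_1$ and $c_1\tau\ge2$, since otherwise the claim is trivial for large $C$. Let $T_1=\lfloor c_1\tau\rfloor$. Theorem 1 covers $T\le T_1$.

For larger $T$, repeat periodically the matrix $\Sigma$ constructed for horizon $T_1$. This keeps at most $K$ distinct rows and produces at most $2T/T_1$ blocks. After the first $D$ windows of a block, every decision uses only data from that block, so (6) applies. The expected number of alarms is therefore at most
$$\eta T+\frac{2T}{T_1}\Big(D+\frac{CT_1\rho}{\sqrt S}\Big).\qquad∎$$

## Appendix C: Proof of Theorem 2

**The barrier is never crossed.** We show by induction that, whenever $Y$ has $r$ columns,
$$W\prec\lambda_rI,\qquad\Psi_r:=\operatorname{tr}(\lambda_rI-W)^{-1}\le2r/\lambda.\tag{11}$$
This is trivial for $r=0$. Assume it for some $r<T$. Then $R\succ0$ and $\operatorname{tr}R\le2T/\lambda$. Every retained column has squared norm at most $S/\alpha$, so $G\preceq\sigma I$ with $\sigma=2\lambda+S/\alpha$. The definition of $\lambda$ ensures $\lambda^2\ge4T\sigma/\alpha$.

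If the next window is retained, then
$$b^{\mathsf T}Rb\le\frac{2T\sigma}{\alpha\lambda}\le\frac\lambda2 .$$
The Schur complement $\lambda_{r+1}-b^{\mathsf T}Rb$ is thus at least $\lambda/2$, which proves the first part of (11) for $r+1$. By block inversion,
$$\Psi_{r+1}=\operatorname{tr}R+\frac{1+b^{\mathsf T}R^2b}{\lambda_{r+1}-b^{\mathsf T}Rb}\le\operatorname{tr}R+\frac2\lambda+\frac{2\sigma}{\alpha\lambda}\operatorname{tr}R^2 .$$
The resolvent identity gives $\Psi_r-\operatorname{tr}R\ge(\lambda/T)\operatorname{tr}R^2$, and $2\sigma/(\alpha\lambda)\le\lambda/T$. Hence $\Psi_{r+1}\le\Psi_r+2/\lambda$, which completes the induction.

**False alarms.** In a normal window, $y_t$ is independent of the past, $\mathbb Ey_ty_t^{\mathsf T}\preceq I$, and $\mathbb E\|y_t\|^2\le S$. By Markov's inequality, each of the three alarm conditions has probability at most $\alpha$.

**Noise bounds.** Write the matrix whose columns are the $y_t$ of all event windows as $\Theta+\Xi$, where $\Theta$ is its mean. The columns $\theta_t$ lie in a fixed subspace of dimension at most $d=KM$, and $\|\theta_t\|^2\ge\rho/3$ by (2). Let $\Pi$ project onto this subspace and put $\nu=\|\Pi\Xi\|$. Let $\omega$ be the norm of $\Xi^{\mathsf T}\Xi$ with its diagonal set to zero. We claim that
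$$\mathbb E\nu^2\le C(T+d),\qquad\mathbb E\omega\le C(\sqrt{ST}+T).\tag{12}$$

For a unit vector $v$, the vector $\Xi v$ is sub-Gaussian, so (3) gives $\mathbb Ee^{\|\Pi\Xi v\|^2/4}\le e^{d/2}$. Also, for a uniform random subset $\mathcal I$ of the columns,
$$X_v:=\sum_{t\ne t'}v_tv_{t'}\langle\xi_t,\xi_{t'}\rangle=4\,\mathbb E_{\mathcal I}\Big\langle\sum_{t\in\mathcal I}v_t\xi_t,\sum_{t\notin\mathcal I}v_t\xi_t\Big\rangle .$$
Jensen's inequality and (4) give $\mathbb Ee^{uX_v/4}\le e^{u^2SM}$ for $|u|\le1/2$. Maximizing over a $1/4$-net with at most $9^T$ points yields, for $0<u\le1/2$,
$$\mathbb E\nu^2\le16\Big(T\log9+\frac d2\Big),\qquad \mathbb E\omega\le8\Big(\frac{\log(2\cdot9^T)}u+uSM\Big).$$
The choice $u=\min\{1/2,\sqrt{T/S}\}$ proves (12).

**Counting the misses.** Let $\mathcal B$ be the set of missed events, and suppose $|\mathcal B|\ge4d$. The Gram matrix of the unit vectors $\theta_t/\|\theta_t\|$, $t\in\mathcal B$, has trace $|\mathcal B|$ and rank at most $d$. Its top eigenvalue is therefore $\ell\ge|\mathcal B|/d\ge4$.

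Divide the entries of a top eigenvector by $\|\theta_t\|$ and normalize, obtaining a unit vector $v$ supported on $\mathcal B$. With $f^2=\sum_tv_t^2\|\theta_t\|^2\ge\rho/3$, we have $\|\Theta v\|^2=\ell f^2$. Moreover,
$$|\langle\Theta v,\Xi v\rangle|\le\sqrt\ell\,f\nu,\qquad\Big|\sum_tv_t^2\langle\theta_t,\xi_t\rangle\Big|\le f\nu .$$
All missed events are retained, so (11) gives
$$2\lambda\ge\sum_{t\ne t'}v_tv_{t'}\langle y_t,y_{t'}\rangle\ge(\ell-1)f^2-4\sqrt\ell\,f\nu-\omega\ge\frac{\ell f^2}2-16\nu^2-\omega .$$
In every realization, therefore,
$$|\mathcal B|\le4d+\frac{6d}\rho\big(2\lambda+16\nu^2+\omega\big).$$
Taking expectations and using (12) proves the theorem for $\rho\ge K$. For $\rho<K$, the claimed bound exceeds $T$. ∎

## Appendix D: Proof of Theorem 3

Suppose first that $\rho\ge K^2$. Then $\rho/K\ge\sqrt\rho$ is as large as we wish, by the choice of $C$. By (1), $T\ge C(\log2)SK^2/\rho^2\ge C(\log2)K^2$. Theorem 2 then shows that Algorithm SP is reliable.

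Now let $\rho<K^2$. By Lemma 1, it suffices to construct a strong block test on $N\ge\eta C\tau/2$ windows.

**Searching over partitions.** Stack all the $y_{k,t}$ into $y$, and all the $y'_{k,t}$ into $y'$. For each of the $K^S$ maps $\pi$, let $\Pi_\pi$ project onto the arrays that are constant on its clusters in each window. Its rank is at most $d=KMN$.

Take $x=S\log K+AN+\log4$ and $h$ as in (5). Set $\varphi=1$ if $\langle\Pi_\pi y,y'\rangle>h$ for some $\pi$. By (2), (5) and a union bound, this test is strong when $N\rho/3>4h$. Since $\rho\ge C\sqrt K$, that inequality holds whenever
$$N\ge C_2\,\frac S\rho\Big(1+\frac K\rho\Big)\log K.\tag{13}$$

Let $K_1$ be a constant to be chosen below. If $\rho\le K^{3/2}$ or $K\le K_1$, then $\log K$ is at most a constant times $\log(1+K^2/\rho)$, so (13) holds for large $C$. It remains to treat the case where $K>K_1$, $K^{3/2}<\rho<K^2$, and (13) fails. There $L=N\rho/(3S)$ satisfies
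$$\frac{\eta C}6\log\Big(1+\frac{K^2}\rho\Big)\le L\le C_2\log K.\tag{14}$$
In particular, we may assume $L\ge32$.

**Searching over directions.** Let $\bar y_k,\bar y'_k\in\mathbb R^{NM}$ stack the data of agent $k$ over the block. Let $\mathcal V$ be a $1/2$-net of the unit sphere with at most $5^{NM}$ points. For $v\in\mathcal V$, let $I_k$ and $I'_k$ indicate that $\langle v,\bar y_k\rangle$ and $\langle v,\bar y'_k\rangle$, respectively, exceed $\sqrt L/2$. Their common mean when all windows are normal is a known number $q_v\le e^{-L/8}$. Define
$$U_v=\sum_{k=1}^S(I_k-q_v)(I'_k-q_v).$$

Write $r_k=\mathbb EI_k$ in the scenario at hand. The $k$th term has mean $(r_k-q_v)^2\ge0$, so different clusters cannot cancel. It is bounded by $1$ in absolute value, and its second moment is at most
$$(r_k+q_v)^2\le2(r_k-q_v)^2+8q_v^2 .$$
Let $m_v=\mathbb EU_v$. Bernstein's inequality gives, with probability at least $1-2e^{-x}$,
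$$|U_v-m_v|\le\sqrt{2(2m_v+8Sq_v^2)x}+\tfrac43x\le\frac{m_v}2+h',$$
where $h'=4e^{-L/8}\sqrt{Sx}+4x$.

Take $x=NM\log5+AN+\log2$, and set $\varphi=1$ if $U_v>h'$ for some $v\in\mathcal V$. When all windows are normal, $m_v=0$, so $\mathbb P(\varphi=1)\le e^{-AN}$.

When all windows are events, some cluster contains at least $S/K$ agents. By (2), their common mean $\bar\theta$ has norm at least $\sqrt L$. Some $v\in\mathcal V$ therefore satisfies $\langle v,\bar\theta\rangle\ge\frac78\sqrt L$. For these agents,
$$r_k-q_v\ge1-e^{-9L/128}-e^{-L/8}\ge\tfrac12,$$
so $m_v\ge S/(4K)$. The test is thus strong if $S/(4K)>4h'$. Since $x$ is at most a constant times $N=3SL/\rho$, it suffices that
$$\rho\ge C_3KL\qquad\text{and}\qquad e^{L/4}\ge C_3L\,K^2/\rho .$$

The first inequality follows from $\rho>K^{3/2}$ and the upper bound in (14), once $K_1$ is large enough in terms of $C_2$ and $C_3$. For the second, the lower bound in (14) and $K^2/\rho>1$ give, for large $C$,
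$$\frac{e^{L/4}}L\ge\frac{e^{L/8}}8\ge\frac{2^{\eta C/48-1}}8\cdot\frac{K^2}\rho\ge C_3\frac{K^2}\rho .\qquad∎$$
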